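# No-Substitution Clustering in Random Order Takes Θ(k log k / log log k) Centers, for k-Center and Every Symmetric Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study clustering of a randomly ordered stream of known length, in which a point can become a center only on arrival and centers are never removed. We determine how many centers are needed to approximate the optimal $k$-clustering with constant probability: the answer is $\Theta(k\log k/\log\log k)$. This holds for $k$-center, $k$-median, $k$-means and every monotone symmetric norm objective. The upper bound gives a constant approximation factor in every metric space. The lower bound holds for every finite factor, even for i.i.d. points on a line. Both bounds come from the question of how far a sample can predict the packing number of a larger sample.

## 1 Introduction

In some uses of clustering, choosing a center is an action that cannot be postponed or undone, such as enrolling a patient in a trial. The *no-substitution* setting (Hess and Sabato, 2020) models this. Points arrive one at a time, and each must be accepted as a center or passed over before the next is seen.

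When distances are unbounded, passing over a single point can be arbitrarily costly, so an algorithm has to select more than $k$ centers. The goal set by Moshkovitz (2021) and by Hess, Moshkovitz and Sabato (2021) is a constant approximation with a number of centers as close to $k$ as possible. For a random order and a known stream length, the latter work selects $O(k\log^2k)$ centers for $k$-median and $k$-means. To our knowledge, it has remained open whether $O(k)$ centers suffice, and no comparable guarantee has been published for $k$-center.

**Our contributions.** We determine the number of centers up to a constant factor, for every fixed success probability in $(0,1)$.

- For $k$-center, we give a polynomial-time $49$-approximation that selects $O(k\log k/\log\log k)$ centers (Theorem 3.1).
- For any monotone symmetric norm, the same order of centers gives an $O(\beta)$-approximation, using one call to an offline $\beta$-approximation (Theorem 4.1).
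- For each of these objectives, every algorithm with a finite approximation factor needs $\Omega(k\log k/\log\log k)$ centers (Theorem 5.1).

The rate has the following explanation. The algorithm must be active from roughly a $1/k$ fraction of the stream onward. It may ignore a distance scale only once it knows that the data has more than $k$ groups at that scale. A prefix predicts the number of groups in a prefix that is $(\log k)^{\Theta(1)}$ times longer, and no further. The stream therefore splits into $\Theta(\log k/\log\log k)$ windows, each of which costs $\Theta(k)$ centers.

The main difficulty in the upper bound is that a general metric has no well-defined groups to count. We count a truncated greedy independent set instead, and show that its expected size can be continued analytically in the sampling rate.

### Related Work

Hess and Sabato (2020) select $k$ centers from an i.i.d. stream in a bounded space, with an additive error. Section 4 uses their technique of replacing an offline center by a later point from an empirical quantile ball.

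Moshkovitz (2021) treats $k\ge2$ as a constant. She shows that a stream of length $n$ requires $\Omega(n)$ centers in adversarial order, and $\Theta(\log n)$ centers in random order if $n$ is unknown. For known $n$ she selects $O(k^5)$ centers, with a factor exponential in $k$. Hess, Moshkovitz and Sabato (2021) obtain a constant factor with $O(k\log^2(k/\delta))$ centers and failure probability $\delta$. Like them, we skip a short prefix and use geometrically growing windows.

Adversarial orders are studied by Liberty et al. (2016) and by Bhattacharjee and Moshkovitz (2021), with data-dependent bounds. Random-order facility location (Meyerson, 2001; Huang and Jiang, 2026) supplies a price per center, and hence the relevant scale. The submodular secretary problem (Abdi et al., 2026) is a maximization problem, where a missed item causes only a bounded loss.

For discrete distributions, the number of unseen species can be predicted a logarithmic factor ahead (Orlitsky et al., 2016; Valiant and Valiant, 2016). Polyanskiy and Wu (2019) analyze such predictions with complex analysis. Our lower bound uses the moment-matching method of Raskhodnikova et al. (2009) and Wu and Yang (2019). The local simulation of greedy independent sets is due to Nguyen and Onak (2008) and Yoshida et al. (2009). Dalirrooyfard et al. (2024) study a truncated version and give the martingale argument used in Lemma 3.2(a).

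## 2 Setting and Preliminaries

Let $(X,\rho)$ be a metric space with $n$ points, and write $[j]=\{1,\dots,j\}$. Fix a norm on $\mathbb R^n$ that is invariant under permutations and monotone in the absolute values of the coordinates. Scale it so that $\|(1,0,\dots,0)\|=1$.

For $S,T\subseteq X$, let $\mathrm{cost}(S,T)$ be the norm of the vector with entry $\rho(x,T)$ for $x\in S$ and $0$ for $x\notin S$. Let $\mathrm{OPT}=\min_{T\subseteq X,|T|\le k}\mathrm{cost}(X,T)$. The norms $\ell_1,\ell_2,\ell_\infty$ give $k$-median, the square root of $k$-means, and $k$-center. We write $r_k^*$ for the optimal $k$-center radius. An *offline $\beta$-approximation* maps a set $S$ to at most $k$ of its points, whose cost on $S$ is within a factor $\beta$ of the best such choice.

A no-substitution algorithm knows $n$ and $k$. It receives $X$ in uniformly random order and sees the distances between the points received so far. It draws $n$ uniform numbers in $[0,1]$ and assigns them to the arrivals in increasing order. We may thus assume that the points have independent uniform *arrival times*.

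A *$p$-sample* $X_p$ contains each point independently with probability $p$. The points that arrive by time $p$ form a $p$-sample. Asymptotic notation refers to $k\to\infty$, uniformly in $n$, the metric and the norm. In the proofs, $k$ is assumed to be sufficiently large.

A set is *$r$-separated* if all its pairwise distances exceed $r$. Let $\mathrm{pack}_r(A)$ be the largest size of an $r$-separated subset of $A$, and put
$$\nu_r(p)=\mathbb E\,\mathrm{pack}_r(X_p).$$

We use the following form of the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1). If $Z$ and $Z_1,Z_2,\dots$ are functions of independent variables, and $Z_i$ does not depend on the $i$-th variable, then $\mathrm{Var}\,Z\le\sum_i\mathbb E(Z-Z_i)^2$.

**Lemma 2.1.**

(a) If $j$ closed balls of radius $r$ cover $A$, then $\mathrm{pack}_{2r}(A)\le j$. In particular, a maximal $r$-separated subset of $A$ has at least $\mathrm{pack}_{2r}(A)$ points.

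(b) For $p,q\in(0,1]$, $\nu_r(q)\le\lceil q/p\rceil\,\nu_r(p)$.

(c) $\mathrm{Var}\,\mathrm{pack}_r(X_p)\le\nu_r(p)$.

*Proof.* (a) A ball of radius $r$ contains at most one point of a $2r$-separated set.

(b) Split a $q$-sample by arrival time into $\lceil q/p\rceil$ samples of rate at most $p$. The function $\mathrm{pack}_r$ is monotone and subadditive.

(c) Fix a largest $r$-separated subset of the sample. Deleting one of its points lowers $\mathrm{pack}_r$ by at most one, and deleting any other point has no effect. Apply Efron–Stein. ∎

## 3 An Algorithm for k-Center: FORECAST

At the start of each window, FORECAST looks for a radius that is $O(r_k^*)$ but large enough that the window will contain only $O(k)$ separated points. During the window it selects a separated set greedily. Its parameters are
$$L=\lfloor(\ln k)^{1/10}\rfloor,\qquad m=L^6,\qquad N=L^8,\qquad W=\Big\lceil\frac{2\ln k}{\ln L}\Big\rceil,\qquad t_j=L^{j-W}.$$
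Thus $t_0\le k^{-2}$, $t_W=1$ and $W=O(\log k/\log\log k)$.

**The statistic.** Let $G$ be a graph whose vertices have independent uniform priorities. For a vertex set $S$, process $S$ in priority order, and add a vertex to $I(S)$ if none of its neighbors has been added. Then $I(S)$ is a maximal independent set of $G[S]$.

Membership of $v\in S$ in $I(S)$ can also be decided recursively. Go through the neighbors of $v$ in $S$ that precede $v$, in priority order, and decide each of them, stopping as soon as one belongs to $I(S)$. Then $v\in I(S)$ exactly when none does.

Let $A_S(v)$ be the set of all vertices visited by this recursion, including $v$. Let $\Gamma[A]$ denote $A$ together with its neighbors in $G$. Define the *footprint* $\Phi_S(v)=S\cap\Gamma[A_S(v)]$ and the truncated count
$$F(S)=\big|\{v\in I(S):|\Phi_S(v)|\le m\}\big|.$$
The recursion is *local*: for fixed priorities, it runs identically on every set $S'$ with $S'\cap\Gamma[A_S(v)]=\Phi_S(v)$.

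**The weights.** For $i\in[N]$, let
$$s_i=\frac34+\frac{i}{4N},\qquad w_i=\frac{L-s_i}{L-1/2},\qquad b(w)=\prod_{l=1}^N\frac{w-w_l}{1-w_lw},\qquad\lambda_i=\frac{-b(0)}{w_i\,b'(w_i)}.$$

> **Algorithm 1: TEST$(r)$.** The input is two independent $p$-samples $U,V$, where $Lp\le1/2$.
>
> 1. Scan $U$ in arrival order to build a maximal $r$-separated subset. If it has more than $k$ points, return MANY.
> 2. Let $G$ join distinct points at distance at most $2r$, and let $Y=\{x\in X:\rho(x,U)>2r\}$.
> 3. For $i\in[N]$, form $V_i$ by keeping each point of $V$ independently with probability $s_i$. Draw priorities and compute $Z=\sum_i\lambda_iF(V_i\cap Y)$.
> 4. Return MANY if $Z>2k$, and FEW otherwise.

> **Algorithm 2: FORECAST$(k)$.** Select nothing until time $t_0$. For $j=0,\dots,W-1$:
>
> 1. At time $t_j$, set $p=t_j/12$ and form twelve independent $p$-samples from the points seen so far.
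> 2. Use them to run six independent copies of TEST. Each copy uses the same random choices for all radii. Let $r_j$ be the largest $r\in\{2^i:i\in\mathbb Z\}$ for which all six copies return MANY, or $0$ if there is none.
> 3. During $(t_j,t_{j+1}]$, select each arrival that is at distance more than $12r_j$ from all previously selected centers.

To implement step 1, independently give each observed point a label set $B\subseteq[12]$. Each nonempty $B$ has probability $p^{|B|}(1-p)^{12-|B|}/t_j$, and the empty set has the remaining probability. The twelve label classes are then independent $p$-samples of $X$.

The test uses only distances between observed points, and it depends on $r$ only through their comparisons with $r$ and $2r$. So step 2 has $O(n^2)$ ranges of radii to examine, and the algorithm runs in polynomial time. If $r$ exceeds the diameter, then $F\le1$ and the test returns FEW, by the bound on the weights in Lemma 3.3. Hence $r_j$ is finite.

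### 3.1 Guarantee for FORECAST

**Theorem 3.1.** With probability $1-o(1)$, FORECAST$(k)$ selects a set $T$ with
$$|T|\le86kW=O\Big(\frac{k\log k}{\log\log k}\Big)\qquad\text{and}\qquad\max_{x\in X}\rho(x,T)\le49\,r_k^*.$$

We first show that footprints are small on average and that $F$ is stable. Let $\deg_S$ denote the degree in $G[S]$, and put $D(S)=\sum_{u\in S}(1+\deg_Su)^2$.

**Lemma 3.2.** Let $S$ be any vertex set.

(a) Over the random priorities, $\mathbb E\sum_{v\in S}|\Phi_S(v)|\le D(S)$.

(b) For all priorities and all $y\in S$, $|F(S)-F(S\setminus\{y\})|\le m^m(1+\deg_Sy)$.

*Proof.* (a) Reveal the priority order one vertex at a time. Call a vertex *live* if it is unprocessed and has no neighbor in the current independent set. When $z$ is processed, create a link $z\to y$ to each neighbor $y$ that was live just before. The recursion at $y$ calls $z$ exactly when $z\to y$. So for $v\ne u$, we have $u\in A_S(v)$ exactly when a chain of links leads from $u$ to $v$.

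Fix $u$. Call a sequence $(u_0=u,u_1,\dots,u_l)$ with $l\ge1$ *complete* if all its links have been created. Call it *pending* if its first $l-1$ links have been created, $u_{l-1}$ is unprocessed, and $u_l$ is a live neighbor of $u_{l-1}$. Let the potential be the number of complete sequences plus half the number of pending ones. Initially it equals $(\deg_Su)/2$.

Consider a pending sequence ending in $z,y$, and let $d$ be the number of live neighbors of $y$ other than $z$.

- If $z$ is processed next, the sequence becomes complete and creates at most $d$ pending extensions. The potential gains at most $(d+1)/2$.
- If $y$ or one of those $d$ neighbors is processed next, the sequence stops being pending. Each of these $d+1$ choices loses $1/2$.

Other choices leave the sequence pending, and new complete or pending sequences arise only in the first case. The next vertex is uniform among the unprocessed ones, so the potential is a supermartingale. Hence
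$$\mathbb E\,|\{v:u\in A_S(v)\}|\le1+(\deg_Su)/2.$$
Summing the bound $|\Phi_S(v)|\le\sum_{u\in A_S(v)}(1+\deg_Su)$ over $v$ proves (a).

(b) Suppose that $v$ is counted for exactly one of the two sets, and call that set $S'$. By locality, $A_{S'}(v)$ contains $y$ or a neighbor of $y$ in $S$. The set $A_{S'}(v)$ is connected and has at most $m$ vertices, each of degree at most $m$ in $G[S]$. So $v$ is reached from one of $1+\deg_Sy$ starting vertices by a path of at most $m$ vertices of degree at most $m$. Each starting vertex has at most $\sum_{i<m}m^i\le m^m$ such paths. ∎

The next lemma is the extrapolation step. It places no restriction on the degree of the polynomial, which keeps our bounds independent of $n$.

**Lemma 3.3.** Let $f(q)=\sum_{j\le m}\sum_ac_{j,a}\,q^j(1-q)^a$ be a finite sum with all $c_{j,a}\ge0$. Let $\tau=Lp\le1/2$, and suppose that $f\le H$ on $[0,2\tau]$. Then
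$$\Big|f(\tau)-\sum_i\lambda_if(s_ip)\Big|\le e^{-N/(4L)}(4L)^mH.$$
Moreover, $\sum_i|\lambda_i|\le(4NL)^N$.

*Proof.* Let $z\in\mathbb C$ satisfy $|z-\tau|\le\tau-p/2$, and put $q=1-|1-z|$. The triangle inequality gives $p/2\le q\le|z|\le2\tau$, so $|z|/q\le4L$. Since the coefficients are nonnegative,
$$|f(z)|\le\sum_{j,a}c_{j,a}|z|^j(1-q)^a\le(4L)^mf(q)\le(4L)^mH.$$
Thus $g(w)=f(\tau-w(\tau-p/2))$ is bounded by $(4L)^mH$ on the closed unit disc. It satisfies $g(0)=f(\tau)$ and $g(w_i)=f(s_ip)$. By the residue theorem,
$$\frac1{2\pi\mathrm i}\oint_{|w|=1}\frac{b(0)\,g(w)}{w\,b(w)}\,dw=g(0)-\sum_i\lambda_ig(w_i).$$
On the unit circle $|b|=1$. Also $0<w_i\le1-1/(4L)$, so $|b(0)|\le e^{-N/(4L)}$. This proves the first claim.

Distinct nodes $w_i$ are at least $1/(4NL)$ apart, so
$$|b'(w_i)|\ge\prod_{l\ne i}|w_i-w_l|\ge(4NL)^{-(N-1)}.$$
Since $|b(0)/w_i|\le1$, the second claim follows. ∎

Now fix $r$ and $p$, and let $\tau=Lp$. For a sample $X_q$ independent of $U$, define
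$$f_U(q)=\mathbb E[F(X_q\cap Y)\mid U],\qquad\iota_U=\mathbb E\big[|I(X_\tau\cap Y)|\,\big|\,U\big].$$
Note that $\iota_U\ge f_U(\tau)$. In the analysis, $Z$ is defined even when the test stops at step 1.

**Lemma 3.4.** If $\nu_{2r}(p)\le2k$, then
$$\mathbb E[\iota_U-f_U(\tau)]\le32k/L^3\qquad\text{and}\qquad\mathbb P\big[|Z-f_U(\tau)|>k/2\big]\le k^{-1/2}.$$

*Proof.* Let $d_x$ be the degree of $x$ in the graph $G$ on all of $X$. The isolated vertices of $G[X_{p/2}]$ are $2r$-separated, so
$$\sum_x\frac p2(1-p/2)^{d_x}\le\nu_{2r}(p)\le2k.$$
We also have
$$\mathbb P[x\in Y]\le(1-p)^{d_x}\le e^{-pd_x/2}(1-p/2)^{d_x}.$$
A binomial variable $\xi$ with mean $\mu$ satisfies $\mathbb E(1+\xi)^2\le2(1+\mu)^2$, and $(1+u)^2e^{-u/2}\le4$ for $u\ge0$. Therefore, for every $q\le\tau$,
$$\mathbb E\,D(X_q\cap Y)\le\sum_x2q(1+qd_x)^2(1-p)^{d_x}\le8L^3\sum_xp(1-p/2)^{d_x}\le32L^3k.\tag{1}$$
Since $|I(S)|-F(S)\le\frac1m\sum_v|\Phi_S(v)|$, Lemma 3.2(a) and (1) give the first claim.

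For the second claim, we start with the bias. Fix $U$, the priorities and a vertex $v$. By locality, the sets $S\subseteq Y$ for which $v$ is counted in $F(S)$ form a disjoint union of families
$$\{S\subseteq Y:S\cap\Gamma[A]=\Phi\},\qquad|\Phi|\le m,$$
one for each possible value of $(A_S(v),\Phi_S(v))$. A $q$-sample of $Y$ lies in such a family with probability $q^{|\Phi|}(1-q)^{|Y\cap\Gamma[A]|-|\Phi|}$. Summing over $v$ and averaging over the priorities shows that $f_U$ has the form required by Lemma 3.3.

Independent sets of $G$ are $2r$-separated. So for $q\le2\tau$, Lemma 2.1(b) gives $f_U(q)\le\nu_{2r}(q)\le4Lk$. As $\mathbb E[Z\mid U]=\sum_i\lambda_if_U(s_ip)$, we obtain
$$\big|\mathbb E[Z\mid U]-f_U(\tau)\big|\le e^{-L^7/4}(4L)^{L^6}\cdot4Lk\le k/4.$$

For the fluctuations, condition on $U$ and apply Efron–Stein to $F(V_i\cap Y)$. The membership and the priority of each point together form one variable. Lemma 3.2(b) and (1) give
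$$\mathbb E\,\mathrm{Var}\big(F(V_i\cap Y)\mid U\big)\le32m^{2m}L^3k.$$
By Minkowski's inequality,
$$\mathbb E\big(Z-\mathbb E[Z\mid U]\big)^2\le(4NL)^{2N}\cdot32m^{2m}L^3k=k\,e^{O(L^8\ln L)}=k^{1+o(1)}.$$
By Chebyshev's inequality, a deviation above $k/4$ has probability at most $k^{-1/2}$. ∎

**Lemma 3.5.** TEST$(r)$ has the following properties.

(a) If $\mathrm{pack}_r(X)\le k$, it returns MANY with probability at most $k^{-1/2}$.

(b) If $\nu_{2r}(p)>2k$, it returns FEW with probability at most $2/k$.

(c) If $\nu_{6r}(\tau)>5k$, it returns FEW with probability at most $33/L^3$.

*Proof.* (a) Step 1 cannot return MANY, and both $\nu_{2r}(p)$ and $f_U(\tau)$ are at most $k$. Apply Lemma 3.4.

(b) By Lemma 2.1(a), passing step 1 requires $\mathrm{pack}_{2r}(U)\le k$. By Lemma 2.1(c) and Chebyshev's inequality, this has probability at most $4/\nu_{2r}(p)\le2/k$.

(c) By (b), we may assume that $\nu_{2r}(p)\le2k$. Suppose that $U$ passes step 1. Then $k$ balls of radius $3r$ cover $X\setminus Y$. The balls of radius $2r$ around $I(X_\tau\cap Y)$ cover $X_\tau\cap Y$. Lemma 2.1(a) gives $\nu_{6r}(\tau)\le k+\iota_U$, so $\iota_U>4k$.

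The answer FEW therefore implies that $\iota_U-f_U(\tau)>k$ or $|Z-f_U(\tau)|>k/2$. By Lemma 3.4 and Markov's inequality, these events have total probability at most $32/L^3+k^{-1/2}\le33/L^3$. ∎

*Proof of Theorem 3.1.* **The radius.** Fix an optimal $k$-center solution, and consider powers of two $r>4r_k^*$. Each has $\mathrm{pack}_r(X)\le k$. There are infinitely many such radii, but they give few distinct tests.

Let $G_r$ be the graph of pairs in $X$ at distance at most $r$. If $G_r\ne G_{2r}$, then some pair has distance in $(r,2r]$, so two optimal centers have distance in $(r/2,5r/2)$. Each pair of centers allows at most three such powers of two. Hence the pair $(G_r,G_{2r})$ takes at most $6\binom k2+1\le3k^2$ values.

For fixed samples and random choices, this pair determines the outcome of the test. By Lemma 3.5(a) and the independence of the six copies,
$$\mathbb P[r_j>4r_k^*]\le3k^2\cdot k^{-3}.$$
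Also, some optimal center arrives by time $t_0$ with probability at most $1/k$. So with probability $1-O(W/k)$, every optimal center arrives in a window with $12r_j\le48r_k^*$, and ends up within $48r_k^*$ of $T$. Every point is then within $49r_k^*$ of $T$.

**The number of centers.** Fix a window $j$, so that $t_{j+1}=12\tau=12Lp$. The number $n_j$ of centers selected in it is at most $\mathrm{pack}_{12r_j}(X_{t_{j+1}})$, where $X_{t_{j+1}}$ is the set of arrivals by time $t_{j+1}$. We bound $n_j$ in two ways.

Let $a$ be the largest power of two with $\nu_{6a}(\tau)>5k$, or $0$ if there is none. In both cases $\nu_{12a}(\tau)\le5k$, where the case $a=0$ uses that $X$ is finite. Hence $\nu_{12a}(t_{j+1})\le60k$. Lemma 3.5(c) gives $\mathbb P[r_j<a]\le198/L^3$. Together with Lemma 2.1(c), this shows
$$\mathbb P[n_j>61k]=O(L^{-3}).$$

Similarly, let $a'$ be the largest power of two with $\nu_{2a'}(p)>2k$, or $0$ if there is none. Then $\nu_{4a'}(t_{j+1})\le24Lk$, and Lemma 3.5(b) gives $\mathbb P[r_j<a']\le12/k$. Thus
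$$\mathbb P[n_j>25Lk]=O(1/k).$$

Apply a union bound to the second estimate and Markov's inequality to the first. With probability $1-O(W/k)-O(L^{-2})$, no window has $n_j>25Lk$, and at most $W/L$ windows have $n_j>61k$. Then $|T|\le61kW+25kW$. ∎

## 4 Extending to Every Symmetric Norm

A $k$-center guarantee controls the cost of any $O(k)$ points. The remaining points are represented in a sample, so an offline solution serves them well. We replace its centers by later arrivals from quantile balls, as in Hess and Sabato (2020).

Let $P_1,P_2,P_3$ be the sets of points arriving in the three thirds of $[0,1]$, and let $h=\lceil2\log_2k\rceil$.

> **Algorithm 3.** Run FORECAST$(2k)$. Separately, make the following selections, and output the union.
>
> 1. At time $1/3$, run the offline $\beta$-approximation on $P_1$ to obtain $C$.
> 2. Each $c\in C$ ranks the points of $P_2\cup P_3$ by distance from $c$, breaking ties by independent random keys. A point of $P_3$ is *eligible* for $c$ if fewer than $h$ points of $P_2$ rank before it.
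> 3. Select an arrival in $P_3$ if, for some $c$, it is eligible and ranks before all earlier arrivals in $P_3$.

**Theorem 4.1.** For every $\delta\in(0,1)$ there is $k_0$ such that the following holds for all $k\ge3$. With probability at least $1-\delta$, Algorithm 3 run with parameter $\max(k,k_0)$ selects a set $T$ with
$$|T|=O_\delta\Big(\frac{k\ln k}{\ln\ln k}\Big)\qquad\text{and}\qquad\mathrm{cost}(X,T)\le O(\beta)\cdot\mathrm{OPT}.$$
The constant in $O(\beta)$ is universal.

*Proof.* Increasing $k$ cannot increase $\mathrm{OPT}$. It therefore suffices to prove both bounds, with parameter $k$, with probability $1-o(1)$.

**The selections.** Given $P_1$, each other point lies in $P_2$ or $P_3$ according to an independent fair coin. So the number $K_c$ of points eligible for $c$ has mean at most $h$. These points arrive in random order. The expected number selected for $c$ is thus at most
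$$\mathbb E[1+\ln(1+K_c)]\le1+\ln(1+h).$$
Step 3 therefore selects $O(k\log\log k)$ points in expectation. Markov's inequality and Theorem 3.1 give the bound on $|T|$.

If $P_3$ is nonempty, its first point in the ranking of $c$ is selected unless the first $h$ points in that ranking all lie in $P_2$. So with probability at least $1-k2^{-h}\ge1-1/k$,
$$\rho(c,T)\le\rho(c,P_3)\quad\text{for all }c\in C.\tag{2}$$

**Exceptional points.** Let $O$ be an optimal solution, and sort each of its clusters by distance from its center. For a cluster $Q$, let $e_Q$ be the largest $i$ such that the first $i$ points include fewer than $i/6$ points of $P_1$, or fewer than $i/6$ points of $P_3$. Put $e_Q=0$ if there is no such $i$. Call the first $e_Q$ points of $Q$ *exceptional*.

Hoeffding's inequality gives $\mathbb P[e_Q=i]\le2e^{-i/18}$ for $i\ge1$. The variables $e_Q$ are therefore independent, with mean at most $648$ and bounded variance. With probability $1-O(1/k)$ there are at most $700k$ exceptional points.

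Adding to $O$ the $k$ points farthest from it shows that $r^*_{2k}$ is at most each of the $k$ largest distances to $O$. (If $n\le2k$, then $r^*_{2k}=0$.) So a vector with at most $k$ nonzero entries, each in $[0,r^*_{2k}]$, has norm at most $\mathrm{OPT}$. By Theorem 3.1, the exceptional points have cost at most $700\cdot49\cdot\mathrm{OPT}$.

**The other points.** Let $x$ be a non-exceptional point at position $i$ in its cluster. The first $i$ points include a point of $P_3$, so $\rho(x,P_3)\le2\rho(x,O)$. They also include the $\lceil i/6\rceil$-th point of $P_1$ in the cluster. Call it $\pi(x)$. Then $\rho(x,\pi(x))\le2\rho(x,O)$, and the map $\pi$ is at most six-to-one.

Applying (2) to the center of $C$ nearest to $x$ gives
$$\rho(x,T)\le2\rho(x,C)+\rho(x,P_3)\le2\rho(\pi(x),C)+6\rho(x,O).$$
By symmetry and the triangle inequality for the norm, the non-exceptional points have cost at most $12\,\mathrm{cost}(P_1,C)+6\,\mathrm{OPT}$.

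Finally, moving each center of $O$ to its nearest point in $P_1$ at most doubles the distance of every point of $P_1$. Hence $\mathrm{cost}(P_1,C)\le2\beta\,\mathrm{OPT}$. Adding the two contributions completes the proof. ∎

Exhaustive search gives $\beta=1$. Polynomial-time algorithms with constant $\beta$ are known for $k$-median and $k$-means, and for general monotone symmetric norms given a suitable oracle for the norm (Chakrabarty and Swamy, 2019).

## 5 Tightness of the Number of Centers

We now show that fewer centers do not suffice, whatever the approximation factor and the running time.

**Theorem 5.1.** For every $s\in(0,1]$ there is $k_0$ such that the following holds for all $k\ge k_0$, $n\ge k^4$, $\alpha\ge1$ and every monotone symmetric norm. Suppose that on every $n$-point subset of $\mathbb R$, with probability at least $s$, an algorithm selects at most $B$ centers and has cost at most $\alpha\,\mathrm{OPT}$. Then
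$$B\ge\frac{s\,k\ln k}{500\ln\ln k}.$$

The proof uses a base instance with many distance scales. For each scale there is an alternative instance, indistinguishable until a certain time, in which every group at that scale needs a center. The next lemma lets a few frequent groups imitate many infrequent ones. We write $|\sigma|$ for the variation measure of a signed measure $\sigma$, and $\|\sigma\|$ for its total mass.

**Lemma 5.2.** For every integer $M\ge1$ and $\varepsilon\in(0,1]$, there is a signed measure $\sigma$ on $[1/(4M^2),1]$ with $\|\sigma\|\le22M^2\varepsilon$ and
$$\int e^{-x}x^i\,d\sigma(x)=e^{-\varepsilon}\varepsilon^i\qquad\text{for all }i\in[M].$$

*Proof.* The Markov brothers' inequality states that a polynomial $P$ of degree at most $M$ satisfies $\max_{[0,1]}|P'|\le2M^2\max_{[0,1]}|P|$. It follows that
$$\max_{[0,1]}|P|\le2\max_{[1/(4M^2),1]}|P|.$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\omega$ on $[1/(4M^2),1]$ with $\|\omega\|\le2$ and $\int P\,d\omega=P(\varepsilon)$ for all such $P$. Take $d\sigma(x)=\varepsilon e^{-\varepsilon}x^{-1}e^x\,d\omega(x)$. The identities follow from $P(x)=x^{i-1}$, and $\|\sigma\|\le8eM^2\varepsilon$. ∎

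*Proof of Theorem 5.1.* We may stop the algorithm from selecting more than $B$ centers. It still has cost at most $\alpha\,\mathrm{OPT}$ with probability at least $s$, and we call this event *success*. In this proof, set
$$K=k/2,\qquad M=\lceil\ln k\rceil,\qquad J=\Big\lfloor\frac{\ln k}{24\ln M}\Big\rfloor,\qquad t_j=k^{-1/2}M^{4j},\qquad\Lambda=5\alpha nk^3.$$
For $j\in[J]$ we have $k^{-1/2}\le t_j\le k^{-1/3}$. All $o(1)$ terms below are uniform in $j$, $n$ and $\alpha$.

**Random streams.** A *world* specifies a finite measure on $(0,\infty)$ for each level $\ell\in[J]$. It generates a stream as follows.

- Independently for each level $\ell$, draw a Poisson point process with that intensity measure. Each of its points $\theta$ is a *site* with *rate* $\theta$.
- Give each site of level $\ell$ an independent uniform position in $[\Lambda^\ell,2\Lambda^\ell]$. Let it emit events during $[0,1]$ as an independent Poisson process of rate $\theta$.
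- The $i$-th stream point is the position of the first site to emit an event in the slot $((i-1)/n,i/n]$, or $0$ if there is none, plus independent uniform noise in $[0,1]$.

Given the sites, the stream is i.i.d., and its points are almost surely distinct. Its order is therefore uniform given its set of points. So the algorithm succeeds with probability at least $s$ in every world.

**The worlds.** Let $\delta_\theta$ denote a unit mass at $\theta$. For $j<\ell$, apply Lemma 5.2 with $\varepsilon=t_j/t_\ell$. Multiply the resulting measure by $K$ and push it forward under $x\mapsto x/t_j$. Call the result $\sigma_{j\ell}$. Since $J\le M$,
$$\sum_{j<\ell}\|\sigma_{j\ell}\|\le22M^2KJ\sum_{d\ge1}M^{-4d}\le44K/M=o(k).\tag{3}$$

The *base world* has intensities
$$\mu_\ell=K\delta_{1/t_\ell}+\sum_{j<\ell}|\sigma_{j\ell}|.$$
For $j\in[J]$, *world $j$* has the nonnegative intensities
$$\mu^{(j)}_\ell=\begin{cases}\mu_\ell,&\ell<j,\\ \mu_j+(k^{1/4}/t_j)\,\delta_1,&\ell=j,\\ \mu_\ell-K\delta_{1/t_\ell}+\sigma_{j\ell},&\ell>j.\end{cases}$$
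Write $\mathbb P_0$ for probabilities in the base world and $\mathbb P_j$ for those in world $j$. Let $N_j$ be the number of level-$j$ points selected among the first $\lfloor nt_j\rfloor$ stream points.

**World $j$ resembles the base world until time $t_j$.** Let the *history* $\mathcal H_j$ list, for each site that has emitted by time $t_j$, its level, its position and its event times up to $t_j$. It does not include the rates.

At a level with intensity $\mu$, the numbers of sites with exactly $i=1,2,\dots$ events by time $t_j$ are independent Poisson variables with means
$$\varphi_i(\mu)=\int e^{-\theta t_j}\frac{(\theta t_j)^i}{i!}\,d\mu(\theta).$$
Given these numbers, the positions and event times are independent and uniform in every world. So it suffices to compare these numbers. The total variation distance between Poisson laws with means $a>0$ and $a+d\ge a$ is at most $d$. By Pinsker's inequality, it is also at most $d/\sqrt a$.

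Levels below $j$ are identical in the two worlds.

At a level $\ell>j$, the means agree for $i\le M$ by Lemma 5.2. The difference of the intensities has total variation at most $k$ and is supported where $\theta t_j\le1$. The remaining means therefore differ by at most $k\sum_{i>M}1/i!\le k/M!$ in total. Over all levels this is at most $Jk/M!=o(1)$.

At level $j$, the mean $\varphi_1$ is at least $K/e$ and increases by at most $k^{1/4}$, which contributes $O(k^{-1/4})$. The means for $i\ge2$ increase by at most $k^{1/4}t_j\le k^{-1/12}$ in total.

Thus the two laws of $\mathcal H_j$ are at total variation distance $o(1)$. The variable $N_j$ is determined by $\mathcal H_j$, the noise and the algorithm's random choices. Hence
$$\mathbb P_0[N_j>K/10]\ge\mathbb P_j[N_j>K/10]-o(1).\tag{4}$$

**Success in world $j$ requires a center at every observed level-$j$ site.** In world $j$, the following events hold together with probability $1-o(1)$.

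1. Fewer than $k$ sites have level at least $j$. Indeed, by (3), their number is Poisson with mean at most $K+k^{3/4}+o(k)$.
2. The level-$j$ sites are at mutual distance at least $\Lambda^j/k^3$. This follows from a union bound over pairs.
3. No slot contains two events. Indeed, with probability $1-o(1)$ there are at most $2Jk$ sites, each of rate at most $\sqrt k$. A collision then has probability at most $4J^2k^3/n=o(1)$.
4. At least $K/3$ level-$j$ sites have exactly one event by time $t_j$. Their number is Poisson with mean at least $K/e$.

Under event 1, we can choose one stream point from each observed site of level at least $j$, and one more for all the remaining points, which lie in $[0,3\Lambda^{j-1}]$. So $\mathrm{OPT}\le3n\Lambda^{j-1}$.

Under event 2, if a level-$j$ site contributes a stream point but none of its points is selected, the cost is at least
$$\Lambda^j/k^3-1>3\alpha n\Lambda^{j-1},$$
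and the algorithm fails.

**The algorithm cannot wait.** Call a level-$j$ site *neglected* if it has exactly one event by time $t_j$, this event produced one of the first $\lfloor nt_j\rfloor$ stream points, and that point was not selected. If $N_j\le K/10$ and events 3 and 4 hold, then at least $K/3-1-K/10\ge K/5$ sites are neglected.

Condition on $\mathcal H_j$, the noise and the algorithm's random choices. These determine the neglected sites. The position of a site and the time of its single event carry no information about its rate. By the marking theorem for Poisson processes, each neglected site independently emits no further event with probability
$$\frac{\int\theta t_je^{-\theta}\,d\mu^{(j)}_j(\theta)}{\varphi_1(\mu_j^{(j)})}\ge\frac{k^{1/4}}{ek}.$$
If there are at least $K/5$ neglected sites, the probability that all of them emit again is at most $\exp(-k^{1/4}/(10e))=o(1)$. A neglected site that never emits again has no selected point. Therefore
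$$\mathbb P_j[\text{success and }N_j\le K/10]=o(1),$$
and so $\mathbb P_j[N_j>K/10]\ge s-o(1)$.

**Conclusion.** By (4), $\mathbb P_0[N_j>K/10]\ge s-o(1)$ for every $j$. The variables $N_j$ count disjoint sets of centers, so
$$B\ge\sum_{j=1}^J\mathbb E_0N_j\ge(s-o(1))\frac{JK}{10}=(s-o(1))\frac{k\ln k}{480\ln\ln k}.\qquad∎$$

## 6 Discussion

For $n\ge k^4$ and a fixed success probability in $(0,1)$, Theorems 4.1 and 5.1 show that the optimal number of centers is $\Theta(k\log k/\log\log k)$. This order is the same for every monotone symmetric norm and for every approximation factor above a universal constant. In particular, $O(k)$ centers do not suffice, even on the line.

The constants are not optimized, and the gain from extrapolation appears only for very large $k$. We have not determined the best dependence on a vanishing failure probability, or the best $k$-center factor attainable with this number of centers.
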